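\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Gl}{\mathbf{Gl}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dm}{\diamond}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{The nondegenerate sesquilinear forms whose normal matrices\\ are limits of diagonalizable normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

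\begin{abstract}
We determine all $B\in\Gl_n(\CC)$ for which the diagonalizable matrices are dense among the matrices that are normal with respect to $[x,y]=x^HBy$. Density holds if and only if $B$ is $*$congruent to a diagonal unitary matrix whose entries satisfy one of three conditions: they lie in a closed semicircle; no two are antipodal and all but one lie in a closed semicircle; or, after a rotation, they are $1,\dots,1,i,\dots,i,-1,-i$.
\end{abstract}

\section{Introduction}\label{s:intro}

Each $B\in\Gl_n(\CC)$ gives a nondegenerate sesquilinear form $[x,y]:=x^HBy$ on $\CC^n$. The adjoint of $A\in\MM_n(\CC)$ with respect to this form is
\[
A^\star:=B^{-1}A^HB,\qquad\text{so that}\qquad [Ax,y]=[x,A^\star y].
\]
It singles out four sets of matrices:
\begin{enumerate}[(a)]
\item the set $\mathbb J(B)$ of $B$-selfadjoint matrices, $A^\star=A$;
\item the set $\mathbb L(B)$ of $B$-skewadjoint matrices, $A^\star=-A$;
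\item the set $\mathbb G(B)$ of $B$-unitary matrices, $A^\star A=I$;
\item the set $\NN(B)$ of $B$-normal matrices, $AA^\star=A^\star A$.
\end{enumerate}

De la Cruz and Saltenberger \cite{CS} proved that the diagonalizable matrices are dense in all four sets if $B=\pm B^H$. They used this in \cite{CS2} to show that certain canonical forms are generic. The set $\NN(B)$ is the hardest case. There, a matrix is split into commuting selfadjoint and skewadjoint parts, which are perturbed as in proofs of the Motzkin--Taussky theorem \cite{MT,Gur}. The splitting needs $A^{\star\star}=A$, and this holds for all $A$ only if $B$ is a scalar multiple of a Hermitian matrix (cf.\ \cite{MMT}). The four sets are nevertheless defined in \cite{CS} for every nonsingular $B$, and unitary $B$ are named there as a case of particular interest.

Some restriction on $B$ is necessary. For instance, let $|\mu|>1$ and
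\begin{equation}\label{eq:small}
B=\begin{bmatrix}0&1\\ \mu&0\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\end{equation}
Then $J^\star=\mu^{-1}J$, so $J$ is $B$-normal, and we shall see that no $B$-normal matrix near $J$ is diagonalizable. This leads us to ask: ``For which $B$ are the diagonalizable matrices dense in $\NN(B)$?'' We say that such a $B$ has the \emph{density property}.

The structure theory of $B$-normal matrices in \cite{GR,HS,MR} assumes that $B$ is Hermitian. Non-Hermitian forms with a diagonal matrix are treated in \cite{CFST}, but for selfadjoint and isometric operators. We know of no published answer to the question beyond the case covered by \cite{CS}.

Throughout, \emph{congruent} means $*$congruent, that is, related by $B\mapsto T^HBT$ with $T\in\Gl_n(\CC)$. A \emph{semicircle} is a closed half of the unit circle, and the points $b$ and $-b$ are called \emph{antipodal}. The answer is as follows.

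\begin{quote}
\textbf{Main result.} A matrix $B\in\Gl_n(\CC)$ has the density property if and only if it is congruent to a matrix $\diag(b_1,\dots,b_n)$ with all $|b_j|=1$ such that one of the following holds:
\begin{enumerate}[(I)]
\item all $b_j$ lie in one semicircle;
\item no two $b_j$ are antipodal, and $n-1$ of them lie in one semicircle;
\item up to order and a common factor, the $b_j$ are $1,\dots,1,i,\dots,i,-1,-i$, where $1$ and $i$ occur at least once, and $-1$ and $-i$ exactly once.
\end{enumerate}
\end{quote}

Matrices congruent to diagonal ones are called unitoid. For nonsingular $B$ the $b_j$ are unique up to order \cite{JF}, and for unitary $B$ they are the eigenvalues of $B$. The case $B=\pm B^H$ belongs to (I). The main result shows, for example, that every unitary $B$ with $n\le3$ has the density property, whereas $\diag(1,-1,\ee^{i\ve},\ee^{-i\ve})$ lacks it for all small $\ve>0$.

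Section~\ref{s:basics} collects the tools. Section~\ref{s:dense} proves that each of (I), (II) and (III) is sufficient. Section~\ref{s:fail} proves necessity by finding, in every other form, a direct summand for which density fails. Section~\ref{s:concl} contains conclusions.

\section{Notation and auxiliary results}\label{s:basics}

The matrix $C:=B^{-H}B$ is the \emph{cosquare} of $B$. For $u,v\in\CC^n$ we write $u\dm v:=uv^HB$; this is the map $x\mapsto[v,x]u$. Direct calculation gives
\begin{equation}\label{eq:rules}
\begin{gathered}
A^{\star\star}=C^{-1}AC,\qquad [Cx,y]=\overline{[y,x]},\qquad [Cx,Cy]=[x,y],\\
(u\dm v)^\star=C^{-1}v\dm u,\qquad (u\dm v)(u'\dm v')=[v,u']\,u\dm v'.
\end{gathered}
\end{equation}
The map $\star$ is conjugate-linear and reverses products. A subspace is \emph{neutral} if the form vanishes identically on it, and a vector is neutral if its span is. We write $R_k$ for the $k\times k$ reverse identity matrix and keep the letter $J$ for the block in \eqref{eq:small}.

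Call $N\in\NN(B)$ \emph{approximable} if it is a limit of diagonalizable matrices from $\NN(B)$. Limits of approximable matrices and polynomials in an approximable matrix are approximable. In particular, we may always subtract a multiple of $I$ from $N$. Since $\NN(T^HBT)=T^{-1}\NN(B)T$ and $\NN(\zeta B)=\NN(B)$ for $\zeta\ne0$, the density property is invariant under congruence and scalar multiples. We use two known theorems.

\begin{theorem}[{\cite[Sec.\,3]{CS}}]\label{thm:CS}
If $B=B^H\in\Gl_n(\CC)$, then the diagonalizable matrices are dense in each of $\mathbb J(B)$, $\mathbb L(B)$, $\mathbb G(B)$ and $\NN(B)$.
\end{theorem}

\begin{theorem}[{\cite{HoSe}}]\label{thm:HoSe}
Every $B\in\Gl_n(\CC)$ is congruent to a direct sum of blocks of two kinds. The cosquare of a block of the first kind is similar to a single Jordan block. A block of the second kind is $\left[\begin{smallmatrix}0&I_k\\J_k(\mu)&0\end{smallmatrix}\right]$, where $J_k(\mu)$ is a Jordan block with $|\mu|>1$; its cosquare is similar to $J_k(\mu)\oplus J_k(1/\bar\mu)$.
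\end{theorem}

If $P=P^2=P^\star$, then $\ran P$ and $\ker P$ are orthogonal in both orders, so $P$ splits the form into a direct sum. The next lemma shows that the density property passes to summands. It uses the classical intertwiner of two close projections \cite[Sec.\,I.4.6]{Kato}.

\begin{lemma}\label{lem:summand}
If $B=B_1\oplus B_2$ has the density property, then so has $B_1$.
\end{lemma}

\begin{proof}
Let $A\in\NN(B_1)$ and $c\notin\sigma(A)$. Choose diagonalizable $N_\nu\in\NN(B)$ with $N_\nu\to A\oplus cI$. Let $P_\nu$ be the spectral projection of $N_\nu$ for the eigenvalues near $\sigma(A)$. It is a polynomial in $N_\nu$, so it commutes with $P_\nu^\star$, and hence $(P_\nu-P_\nu^\star)^3=P_\nu-P_\nu^\star$. Both $P_\nu$ and $P_\nu^\star$ tend to $P:=I\oplus0$. Thus $P_\nu^\star=P_\nu$ for large $\nu$. Put
\[
U_\nu:=\big(P_\nu P+(I-P_\nu)(I-P)\big)\big(I-(P_\nu-P)^2\big)^{-1/2},
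\]
using the binomial series. The matrix $(P_\nu-P)^2$ is $B$-selfadjoint and commutes with $P$ and $P_\nu$. It follows that $U_\nu^\star U_\nu=I$, $U_\nu P=P_\nu U_\nu$ and $U_\nu\to I$. So $U_\nu^{-1}N_\nu U_\nu$ is $B$-normal, diagonalizable and block diagonal. Its leading block tends to $A$.
\end{proof}

\subsection{Joint eigenvalues}

If $N\in\NN(B)$ is diagonalizable, then $N$ and $N^\star$ are simultaneously diagonalizable. Their $n$ pairs of diagonal entries will be called the \emph{joint eigenvalues} of $N$. Since $N^\star$ is similar to $N^H$, an eigenvalue $\alpha$ of multiplicity $k$ occurs $k$ times as a first coordinate, and $\bar\alpha$ occurs $k$ times as a second coordinate. Most of our counterexamples play this symmetry against polynomial relations between $N$ and $N^\star$. Part (a) below is a variant of a familiar dimension argument (cf.\ \cite{Gur}).

\begin{lemma}\label{lem:joint}
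Let $N\in\NN(B)$, and let $\mathcal M$ be a set of $n$ monomials in $x,y$ such that the matrices $m(N,N^\star)$, $m\in\mathcal M$, are linearly independent. Let $N_\nu\in\NN(B)$ be diagonalizable with $N_\nu\to N$. Then the following holds for large $\nu$.
\begin{enumerate}[(a)]
\item The joint eigenvalues of $N_\nu$ are pairwise distinct. Each $f\in\CC[x,y]$ agrees on them with a unique $f_\nu\in\spn\mathcal M$. The $f_\nu$ converge to the unique $f_\infty\in\spn\mathcal M$ with $f_\infty(N,N^\star)=f(N,N^\star)$.
\item Suppose that $\mathcal M=\{1,x,x^2\}\cup\mathcal M'$ with $|\mathcal M'|=n-3$, and that the $2n-3$ matrices $m(N,N^\star)$, $m\in\mathcal M$, and $m(N,N^\star)^\star$, $m\in\mathcal M'$, are linearly independent. Then $N_\nu$ has exactly three distinct eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
Both independence conditions are open, so they hold for $N_\nu$.

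(a) The dimension of $\mathcal A_\nu:=\CC[N_\nu,N_\nu^\star]$ is the number of distinct joint eigenvalues. So this number is $n$, and the $m(N_\nu,N_\nu^\star)$ form a basis of $\mathcal A_\nu$. As these bases converge to an independent family, the coordinates of $f(N_\nu,N_\nu^\star)$ converge.

(b) Write $N_\nu^3=\sum_{m\in\mathcal M}\gamma_m\,m(N_\nu,N_\nu^\star)$. Taking adjoints shows that $\sum_{m\in\mathcal M'}\bar\gamma_m\,m(N_\nu,N_\nu^\star)^\star$ is a polynomial in $N_\nu^\star$, so it lies in $\mathcal A_\nu$. Hence $\gamma_m=0$ for $m\in\mathcal M'$, and the minimal polynomial of $N_\nu$ has degree three.
\end{proof}

\subsection{The forms $H_1\oplus iH_2$}\label{ss:cross}

Let $B=H_1\oplus iH_2$ with nonsingular Hermitian $H_1,H_2$, and let $\CC^n=V_1\oplus V_2$ be the corresponding decomposition. We write $\ip{\cdot}{\cdot}$ for the Hermitian forms given by $H_1$ and $H_2$, and $\dagger$ for adjoints with respect to them. The map $x\mapsto\ip vx u$ is denoted by $uv^\dagger$.

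\begin{lemma}\label{lem:cross}
Let $F,G:V_2\to V_1$. The matrix $N=\left[\begin{smallmatrix}M_1&F\\G^\dagger&M_2\end{smallmatrix}\right]$ is $B$-normal if and only if
\begin{equation}\label{eq:cross}
\begin{gathered}
M_jM_j^\dagger=M_j^\dagger M_j\ \ (j=1,2),\qquad M_1^\dagger F=FM_2^\dagger,\qquad M_1G=GM_2,\\
FF^\dagger+GG^\dagger=0,\qquad F^\dagger F+G^\dagger G=0.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
We have $N^\star=\left[\begin{smallmatrix}M_1^\dagger&iG\\-iF^\dagger&M_2^\dagger\end{smallmatrix}\right]$. The $\dagger$-selfadjoint parts of the diagonal blocks of $NN^\star-N^\star N$ give the normality of $M_1,M_2$. Their $\dagger$-skewadjoint parts give the last two equations. Put $X=M_1G-GM_2$ and $Y=FM_2^\dagger-M_1^\dagger F$. The off-diagonal blocks are $iX+Y$ and $(X+iY)^\dagger$. Both vanish if and only if $X=Y=0$.
\end{proof}

The system \eqref{eq:cross} is unchanged if $V_1$ and $V_2$ are interchanged, that is, if $(M_1,M_2,F,G)$ is replaced by $(M_2,M_1,G^\dagger,F^\dagger)$.

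\section{Forms with the density property}\label{s:dense}

We treat (I), (II) and (III) in turn. If $B=\diag(b_1,\dots,b_n)$ with $|b_j|=1$, then $C=B^2$. On each eigenspace of $C$, the form is a scalar multiple of a Hermitian form.

\subsection{All points in a semicircle}

A trace identity reduces this case to the Hermitian one.

\begin{theorem}\label{thm:I}
If $B=\diag(b_1,\dots,b_n)$ satisfies {\rm(I)}, then every $B$-normal matrix commutes with $C$, and $B$ has the density property.
\end{theorem}

\begin{proof}
We may assume $b_j=\ee^{i\theta_j}$ with $0\le\theta_j\le\pi$. Let $\Theta=\diag(\theta_1,\dots,\theta_n)$ and $N=[n_{jk}]\in\NN(B)$. The $(k,j)$ entry of $N^\star$ is $\bar b_k\bar n_{jk}b_j$, so
\[
0=\operatorname{Im}\tr\big(\Theta(NN^\star-N^\star N)\big)=\sum_{j,k}(\theta_j-\theta_k)\sin(\theta_j-\theta_k)\,|n_{jk}|^2 .
\]
All terms are nonnegative. Hence $n_{jk}=0$ unless $b_j^2=b_k^2$. Now apply Theorem~\ref{thm:CS} on each eigenspace of $C$.
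\end{proof}

\subsection{One point outside a semicircle}

Condition (II) has two consequences:
\begin{itemize}
\item[(H1)] every neutral subspace has dimension at most one;
\item[(H2)] no eigenvector of $C$ is neutral.
\end{itemize}
Indeed, as there are no antipodal points, $n-1$ of the $b_j$ lie in an open half-plane bounded by a line through $0$. The corresponding coordinate hyperplane contains no nonzero neutral vector, which gives (H1). Also, $B$ is scalar on each eigenspace of $C=B^2$, which gives (H2).

In this subsection we assume only (H1) and (H2). Both pass to direct summands. If $u\neq0$ is neutral, then $u$ and $Cu$ are independent, and two facts follow. First,
\begin{equation}\label{eq:uCu}
[u,Cu]\neq0,
\end{equation}
since otherwise $\spn\{u,Cu\}$ would be neutral by \eqref{eq:rules}. Second, the differential of $x\mapsto[x,x]$ at $u$ is
\begin{equation}\label{eq:diff}
x\mapsto[u,x]+\overline{[Cu,x]}.
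\end{equation}
It maps onto $\CC$, and its kernel is not a complex subspace.

We first show that the nondiagonalizable part of a normal matrix is very small.

\begin{lemma}\label{lem:structure}
Assume {\rm(H1)} and {\rm(H2)}, and let $N\in\NN(B)$.
\begin{enumerate}[(a)]
\item The spectral projection $P$ of a defective eigenvalue of $N$ satisfies $P^\star=P$.
\item If $N$ is nilpotent of rank $r\ge1$, then $r\le2$, $N^2=0$, and $NN^\star$ has rank $r-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=N^\star$; in (a), assume that the eigenvalue is $0$. The spaces $K=\ker N\cap\ran Y$ and $K'=\ker Y\cap\ran N$ are neutral, so they have dimension at most one.

(a) The projections $P$ and $P^\star$ commute and have equal rank. The spaces $L=\ran P(I-P^\star)$ and $L'=\ran P^\star(I-P)$ are neutral, of equal dimension, and invariant under $N$ and $Y$. Suppose $P\ne P^\star$. Then both are lines, with $NL=0$, $YL'=0$ and $NL'=L'$. So $L'=K'$. Let $W=\ran PP^\star$. The matrix $Y$ is nilpotent on $NW$, and $NW\cap\ker Y\subset W\cap L'=0$. Hence $NW=0$. Thus $N$ vanishes on $W\oplus L=\ran P$, and the eigenvalue is not defective.

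(b) Now $K$ and $K'$ are lines. So $N$ acts on $\ran Y$ as a single Jordan block of size $r$. Thus $NY$ has rank $r-1$, and $Z=N^{r-1}Y$ has rank one. Note that a rank one matrix commuting with the nilpotent matrices $N$ and $Y$ is annihilated by them on both sides.

Suppose $r\ge2$ and $N^r\ne0$. Then $N^r$ and $Y^r$ have rank one, and
\[
\ran N^r=K'=\ran Z=K=\ran Y^r .
\]
The hyperplanes $\ker N+\ran Y$ and $\ker Y+\ran N$ both lie in $\ker Z$. They also lie in $\ker N^r$ and $\ker Y^r$, respectively. So $N^r=u\dm v$ and $Y^r=C^{-1}v\dm u$ have the same range and kernel. Hence $u$ and $v$ span the same eigenline of $C$. As $[v,u]=\tr N^r=0$, this contradicts (H2).

So $N^r=0$ if $r\ge2$. If $r\ge3$, then $N$ has at most one Jordan block of size $r$, because $2(r-1)>r$. Then $N^{r-1}$ has rank at most one and $Z=0$, which is false. Finally, $N^2=0$ is clear for $r=1$.
\end{proof}

A nilpotent normal matrix of rank two will be approximated by multiples of normal projections.

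\begin{lemma}\label{lem:ranktwo}
Assume {\rm(H1)} and {\rm(H2)}. Every nilpotent $N\in\NN(B)$ of rank two is approximable.
\end{lemma}

\begin{proof}
\emph{Step 1: the shape of $N$.} Write $N=u_1\dm v_1+u_2\dm v_2$. As $N^2=0$, all $[v_j,u_k]$ vanish. By \eqref{eq:rules} and Lemma~\ref{lem:structure}, there are $p,q\neq0$ with
\begin{equation}\label{eq:pq}
p\dm q=NN^\star=\sum_{j,k}\overline{[v_k,v_j]}\;u_j\dm u_k=N^\star N=\sum_{j,k}[u_j,u_k]\;C^{-1}v_j\dm v_k .
\end{equation}
So $p,q\in\spn\{u_1,u_2\}$ and $Cp,q\in\spn\{v_1,v_2\}$. It follows that
\[
[p,p]=[q,q]=[q,p]=0 .
\]
Suppose $q$ were a multiple of $p$. Choosing $u_1=p$ in \eqref{eq:pq}, we find that $[v_1,v_1]$ is the only nonzero number among the $[v_k,v_j]$. The neutral vectors $Cp$ and $q$ would then both be multiples of $v_2$, contrary to (H2). So we may choose $u_1=p$ and $u_2=q$. The last sum in \eqref{eq:pq} becomes $[p,q]\,C^{-1}v_1\dm v_2$. Hence there are scalars $t_1,t_2$ with
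\begin{equation}\label{eq:shape}
N=t_1\,p\dm Cp+t_2\,q\dm q,\qquad t_1\bar t_2\,\overline{[q,Cp]}=\bar t_1t_2\,[p,q]\neq0 .
\end{equation}

\emph{Step 2: normal projections.} We now let $(p,q)$ vary near the pair just found, which we call the base point. Consider the functions
\[
a=[p,p],\quad d=[q,q],\quad m=[q,p],\quad g=[p,q],\quad h=[q,Cp].
\]
Let $U$ have the columns $p,q$, let $V$ have the columns $Cp,q$, and put $\Gamma=V^HBU=\left[\begin{smallmatrix}\bar a&\bar m\\m&d\end{smallmatrix}\right]$. Suppose that
\begin{equation}\label{eq:target}
ad=gm=h\bar m,\qquad m\ne0,\qquad\det\Gamma\ne0 .
\end{equation}
Then
\[
U^HBU=\begin{bmatrix}a&g\\m&d\end{bmatrix}=\frac1m\Gamma^HJ\Gamma,\qquad
V^HB^HV=\begin{bmatrix}\bar a&\bar h\\m&\bar d\end{bmatrix}=\frac1m\Gamma J\Gamma^H .
\]
The projection $P=U\Gamma^{-1}V^HB$ has the adjoint $P^\star=C^{-1}V\Gamma^{-H}U^HB$. Since $BC^{-1}=B^H$, the two identities give $PP^\star=P^\star P=m^{-1}p\dm q$. So $P$ is $B$-normal.

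\emph{Step 3: a submersion.} The map $\Phi=(a,d,m,|h|^2-|g|^2)$ takes values in $\CC^3\times\RR$ and vanishes at the base point. We claim that its differential there is onto. Put $\mu=[q,Cq]$, which is nonzero by \eqref{eq:uCu}. Move $p$ in the direction $sq+\bar s'C^{-1}q$ with $s,s'\in\CC$, and keep $q$ fixed. The derivatives are
\[
\dot d=\dot m=0,\qquad\dot a=sg+s'h,\qquad\dot g=s'\mu,\qquad\dot h=s\mu .
\]
So the last component of $\Phi$ has the derivative $2\operatorname{Re}\big(\mu(s\bar h-s'\bar g)\big)$. The map $(s,s')\mapsto(sg+s'h,\,s\bar h-s'\bar g)$ has determinant $-|g|^2-|h|^2\ne0$. Thus the derivatives of the first and last components can be prescribed while $\dot d=\dot m=0$. A general motion of $p$ gives any $\dot m$ with $\dot d=0$. A motion of $q$ gives any $\dot d$, by \eqref{eq:diff}. This proves the claim.

\emph{Step 4: the approximation.} By \eqref{eq:shape}, the number $\omega=t_1\bar t_2/(\bar t_1t_2)$ equals $h/\bar g$ at the base point. So there is a smooth unimodular function $\zeta$ of $(p,q)$, equal to $1$ at the base point, such that $\omega\zeta^2$ and $h/\bar g$ have the same argument. By the implicit function theorem, the equation
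\[
\Phi(p,q)=\big(\ve\bar t_2,\ \ve t_1\zeta,\ \ve^2t_1\bar t_2\zeta/g,\ 0\big)
\]
has solutions that tend to the base point as the real number $\ve$ tends to $0$. For these, $gm=ad$ and $h\bar m=\omega\zeta^2\,\overline{ad}=ad$. Moreover, $\det\Gamma=\ve^2t_1t_2\zeta+O(\ve^4)$. So \eqref{eq:target} holds for small $\ve\ne0$. The diagonalizable $B$-normal matrices
\[
\frac{\det\Gamma}{\ve}\,P=\frac1\ve\,U\begin{bmatrix}d&-\bar m\\-m&\bar a\end{bmatrix}V^HB
\]
tend to the matrix $N$ in \eqref{eq:shape}.
\end{proof}

\begin{theorem}\label{thm:II}
If $B=\diag(b_1,\dots,b_n)$ satisfies {\rm(II)}, then $B$ has the density property.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:structure}(a), each defective eigenvalue of a normal matrix splits off a direct summand. It therefore suffices to approximate a nilpotent $N\ne0$ under (H1) and (H2). By Lemmas~\ref{lem:structure}(b) and~\ref{lem:ranktwo}, only the case $N=u\dm v$ with $NN^\star=N^\star N=0$ remains. These two products vanish exactly when $u$ and $v$ are neutral. By \eqref{eq:diff}, the neutral vectors near $u$ form a manifold of real codimension two whose tangent space at $u$ is not a complex hyperplane. So there are neutral $u'$ arbitrarily close to $u$ with $[v,u']\ne0$. The matrices $u'\dm v$ are $B$-normal and diagonalizable.
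\end{proof}

\subsection{The exceptional family}

In case (III) we may assume that $B=H_1\oplus iH_2$, where each $H_j$ has exactly one negative and at least one positive eigenvalue. We use the notation of Subsection~\ref{ss:cross}. Here ``neutral'', ``positive'' and $\perp$ refer to $\ip\cdot\cdot$. A \emph{hyperbolic plane} is a two-dimensional space with an indefinite form.

If $e\in V_j$ is neutral and nonzero, then all vectors of $e^\perp$ outside $\CC e$ are positive. We also need the following fact about a $\dagger$-normal map $M$ on $V_j$.
\begin{itemize}
\item[(E)] A neutral or negative eigenvector $v$ of $M$ is an eigenvector of $M^\dagger$. If $v$ is negative, then $M$ has an orthogonal eigenbasis, so $\ker(M-\lambda I)=\ker(M^\dagger-\bar\lambda I)$ for all $\lambda$.
\end{itemize}
Indeed, if $Mv=\lambda v$, then $z=(M-\lambda I)^\dagger v$ satisfies $\ip zz=\ip zv=0$, so $z\in\CC v$. For negative $v$, the space $v^\perp$ is positive definite and invariant under $M$ and $M^\dagger$.

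We begin with the smallest case.

\begin{lemma}\label{lem:four}
If $V_1$ and $V_2$ are hyperbolic planes, then $B$ has the density property.
\end{lemma}

\begin{proof}
Let $N$ satisfy \eqref{eq:cross}, and put $N_0=\left[\begin{smallmatrix}0&F\\G^\dagger&0\end{smallmatrix}\right]$. If $F=G=0$, Theorem~\ref{thm:CS} applies. Note that $F$ is invertible if and only if $G$ is.

\emph{Case 1: $F$ and $G$ are invertible.} By \eqref{eq:cross}, the matrices $N_0$ and $N(s)=(M_1\oplus M_2)+sN_0$, $s\in\CC$, are $B$-normal and commute with $N_0^\star$. The matrix $N_0^{-1}N_0^\star$ is block diagonal with lower block $iT$, where $T=F^{-1}G$ and $TT^\dagger=-I$. The spectrum of $T$ is invariant under $\lambda\mapsto-1/\bar\lambda$, which has no fixed point. So the commuting pair $(N_0,N_0^\star)$ has two pairs of eigenvalues $(\xi,\eta)$, $(\xi',\eta')$ with $\eta/\xi\ne\eta'/\xi'$. Conjugation by $I\oplus(-I)$ shows that their negatives occur too, and these four pairs are distinct. Thus $N_0$ has simple eigenvalues on each generalized eigenspace of $N_0^\star$. The same then holds for $N(s)$, for all but finitely many $s$. Hence $N=N(1)$ is approximable.

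In the remaining cases write $F=u_1v_2^\dagger$ if $F\ne0$, and $G=v_1u_2^\dagger$ if $G\neq0$, with $u_j,v_j\in V_j$. By \eqref{eq:cross}, there are $\alpha,\beta\in\CC$ with
\[
M_1^\dagger u_1=\bar\beta u_1,\ \ M_2v_2=\beta v_2\ \ \text{if }F\neq0;\qquad
M_1v_1=\alpha v_1,\ \ M_2^\dagger u_2=\bar\alpha u_2\ \ \text{if }G\neq0 .
\]
If one of $F,G$ vanishes, then the two vectors of the other are neutral, again by \eqref{eq:cross}.

\emph{Case 2: one of $F,G$ vanishes, or all four vectors are neutral and $\alpha=\beta$.} Subtract this eigenvalue from $N$. A $\dagger$-normal map $M$ on a hyperbolic plane, such that $M$ or $M^\dagger$ annihilates a nonzero neutral vector, is a multiple of $uv^\dagger$ with neutral $u,v\ne0$. Consequently
\[
N=\big[\,t_{jk}\,u_jv_k^\dagger\,\big]_{j,k=1,2}
\]
with scalars $t_{jk}$ and nonzero neutral $u_j,v_j\in V_j$. Every matrix of this shape satisfies \eqref{eq:cross}, because all products there vanish. Move each $v_k$ slightly within the neutral vectors so that $\ip{v_k}{u_k}\ne0$. Then move the $t_{jk}$ so that the $2\times2$ matrix $[t_{jk}\ip{v_k}{u_k}]$ has two distinct nonzero eigenvalues. The resulting matrix has rank two and these two eigenvalues, so it is diagonalizable.

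\emph{Case 3: $F,G\ne0$, all four vectors are neutral, and $\alpha\ne\beta$.} Then $u_j\perp v_j$, so $u_j$ and $v_j$ span the same line $\CC e_j$. Write $F=t\,e_1e_2^\dagger$ and $G=t'e_1e_2^\dagger$. Each pair $(M_j,M_j^\dagger)$ has the pairs of eigenvalues $(\alpha,\bar\beta)$ and $(\beta,\bar\alpha)$. One belongs to $e_j$. The other belongs to a neutral vector $f_j$, which we scale so that $\ip{e_j}{f_j}=1$. For real $\ve\ne0$, replace $F$ and $G$ by
\[
t\big(e_1e_2^\dagger+\ve|t|^{-2}f_1f_2^\dagger\big)\qquad\text{and}\qquad t'\big(e_1e_2^\dagger-\ve|t'|^{-2}f_1f_2^\dagger\big).
\]
The first line of \eqref{eq:cross} still holds. Also $FF^\dagger$ and $F^\dagger F$ become $\ve I$, while $GG^\dagger$ and $G^\dagger G$ become $-\ve I$. So Case~1 applies.

\emph{Case 4: $F,G\ne0$ and one of the four vectors is not neutral.} By symmetry, assume that it lies in $V_2$. Since $FF^\dagger=-GG^\dagger$, we can take $u_1=v_1=:e$, and then $\ip{u_2}{u_2}=-\ip{v_2}{v_2}\ne0$. So $u_2,v_2$ is a basis of $V_2$, and $F^\dagger F=-G^\dagger G$ shows that $e$ is neutral. By (E), $M_2u_2=\alpha u_2$.

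If $\alpha\ne\beta$, then $u_2\perp v_2$. The matrix $N-\beta I$ maps into $\spn\{e,u_2\}$, on which $N-\alpha I$ vanishes. So $N$ is diagonalizable.

If $\alpha=\beta$, we may assume that both are $0$. Then $M_2=0$ and $M_1=t\,ee^\dagger$. Moving $u_2$ slightly with $\ip{u_2}{u_2}$ fixed, we may assume $s:=\ip{v_2}{u_2}\ne0$. Then $N=N_0+(t/s)N_0^2$, so it suffices to approximate $N_0$. Choose a neutral $f\in V_1$ with $\ip ef=1$. For real $\ve\ne0$ put
\[
F_\ve=ev_2^\dagger+\ve s\,fu_2^\dagger,\qquad G_\ve=eu_2^\dagger-\ve\bar s\,fv_2^\dagger .
\]
These maps are invertible, and
\begin{align*}
F_\ve F_\ve^\dagger&=-G_\ve G_\ve^\dagger=\ip{v_2}{v_2}\big(ee^\dagger-\ve^2|s|^2ff^\dagger\big)+\ve|s|^2I,\\
F_\ve^\dagger F_\ve&=-G_\ve^\dagger G_\ve=\ve\big(s\,v_2u_2^\dagger+\bar s\,u_2v_2^\dagger\big).
\end{align*}
So Case~1 applies with $M_1=0$ and $M_2=0$.
\end{proof}

\begin{theorem}\label{thm:III}
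If $B=\diag(b_1,\dots,b_n)$ satisfies {\rm(III)}, then $B$ has the density property.
\end{theorem}

\begin{proof}
We use induction on $n$, starting from Lemma~\ref{lem:four}. By symmetry, assume $\dim V_1>2$. Let $N$ satisfy \eqref{eq:cross}. By Theorem~\ref{thm:CS} we may assume $W:=\ran F+\ran G\neq0$.

\emph{$W$ is a neutral line or a hyperbolic plane.} The map $x\mapsto(F^\dagger x,G^\dagger x)$ has rank $\dim W$. Its range is neutral in $V_2\oplus V_2$, a space with two negative squares. So $\dim W\le2$. Write $F=\sum w_kx_k^\dagger$ and $G=\sum w_ky_k^\dagger$ with an orthogonal basis $(w_k)$ of $W$. No pair $(x_k,y_k)$ is zero, and the last equation of \eqref{eq:cross} gives
\[
\sum_k\ip{w_k}{w_k}\big(|\ip{x_k}z|^2+|\ip{y_k}z|^2\big)=0\qquad\text{for all }z\in V_2 .
\]
So the form on $W$ is zero or indefinite. As $V_1$ has no neutral plane, the claim follows.

\emph{$W$ is invariant under $M_1$ and $M_1^\dagger$.} The range of $G$ is $M_1$-invariant, and that of $F$ is $M_1^\dagger$-invariant. If $W$ is a neutral line, apply (E). Let $W$ be a hyperbolic plane. If $F$ or $G$ has rank two, then so has $F^\dagger F=-G^\dagger G$, and both have range $W$. Otherwise their ranges are two lines spanning $W$. By the same equation, both lines are neutral or one is negative. Again (E) applies.

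We now look for a positive vector $z\in V_1$, orthogonal to $W$, that is an eigenvector of $M_1$ and $M_1^\dagger$. Such a vector satisfies $F^\dagger z=G^\dagger z=0$. It therefore splits off a $1\times1$ summand from $B$ and $N$, and the induction hypothesis applies to the rest. If $W$ is a hyperbolic plane, then $z$ can be found in the positive definite space $W^\perp$.

So let $W=\CC e$, and suppose that no such $z$ exists. Then $(M_1,M_1^\dagger)$ has only one pair of eigenvalues on the invariant subspace $e^\perp$. The normal map induced by $M_1$ on the positive definite space $e^\perp/\CC e$ is thus scalar. After subtracting this scalar from $N$, we have
\[
M_1x=\varphi(x)e,\qquad M_1^\dagger x=\psi(x)e\qquad(x\in e^\perp)
\]
with linear functionals $\varphi,\psi$ that vanish at $e$. Choose $f$ with $\ip ef=1$ and an orthonormal basis $(z_k)$ of $\{e,f\}^\perp$. Since $M_1f$ and $M_1^\dagger f$ lie in $e^\perp$,
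\[
\sum_k|\psi(z_k)|^2=\ip{M_1f}{M_1f}=\ip{M_1^\dagger f}{M_1^\dagger f}=\sum_k|\varphi(z_k)|^2 .
\]
The Hermitian form $|\varphi|^2-|\psi|^2$ on $\{e,f\}^\perp$ has trace zero, so it vanishes at some $x\ne0$. Choose a unimodular $\zeta$ with $(\zeta M_1-\bar\zeta M_1^\dagger)x=0$. Then $xx^\dagger$ commutes with the skewadjoint part of $\zeta M_1$. So $M_1+\ve\bar\zeta xx^\dagger$ is $\dagger$-normal for real $\ve$. As $x\perp W$, it may replace $M_1$ in \eqref{eq:cross}. This map and its adjoint leave $\spn\{e,x\}$ invariant. For $\ve\ne0$ the map has a simple nonzero eigenvalue there, and the corresponding eigenvector serves as $z$. So $N$ is a limit of approximable matrices.
\end{proof}

\section{Forms without the density property}\label{s:fail}

By Lemma~\ref{lem:summand}, density fails as soon as it fails for one direct summand. We first exclude the forms that have no diagonal matrix. Then we give counterexamples of sizes four, five and six.

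\subsection{Forms without a diagonal matrix}

\begin{proposition}\label{prop:unitoid}
If $B$ has the density property, then it is congruent to a diagonal unitary matrix.
\end{proposition}

\begin{proof}
We may assume that $B$ is one of the blocks in Theorem~\ref{thm:HoSe}. Its cosquare $C$ is nonderogatory, and it is $B$-normal because $C^\star=C^{-1}$. A diagonalizable $N\in\NN(B)$ close to $C$ has simple eigenvalues. So has $N^\star$, which commutes with both $N$ and $N^{\star\star}=C^{-1}NC$. Hence $N$ and $C^{-1}NC$ have the same eigenlines, and $C$ permutes these lines. A power of the invertible matrix $C$ is thus diagonalizable, and so is $C$.

Therefore $B$ is a $1\times1$ matrix or the matrix in \eqref{eq:small}. In the second case, apply Lemma~\ref{lem:joint}(a) to $J$ with $\mathcal M=\{1,x\}$ and $f=y$. The two joint eigenvalues of an approximating matrix lie on a line whose slope tends to $1/\mu$. But their second coordinates are the conjugates of their first coordinates, in some order. So the slope has modulus one, a contradiction.
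\end{proof}

\subsection{Forms with antipodal points}

\begin{proposition}\label{prop:anti}
Let $|b_3|=|b_4|=1$, $\operatorname{Im}b_3>0>\operatorname{Im}b_4$ and $(b_3,b_4)\ne(i,-i)$. Then $B=\diag(1,-1,b_3,b_4)$ does not have the density property.
\end{proposition}

\begin{proof}
In each case we define $N\in\NN(B)$ and assume that diagonalizable $N_\nu\in\NN(B)$ tend to $N$.

\emph{Case 1: $b_3=-b_4=:b$.} Here $b^4\ne1$. After a congruence, $B=\left[\begin{smallmatrix}0&D\\D&0\end{smallmatrix}\right]$ with $D=\diag(1,b)$. For $N=J\oplus(I+J^T)$ we find $N^\star=(I+bJ)\oplus\bar bJ^T$. So $N^\star=f(N)$, where $f$ has degree at most three and
\[
f(0)=1,\quad f'(0)=b,\quad f(1)=0,\quad f'(1)=\bar b .
\]
By Lemma~\ref{lem:joint}(a), $N_\nu^\star=f_\nu(N_\nu)$ with $f_\nu\to f$. The matrix $N_\nu$ has simple eigenvalues $\alpha_1,\alpha_2\to0$ and $\beta_1,\beta_2\to1$. The polynomial $f_\nu$ maps $\{\alpha_1,\alpha_2\}$ onto $\{\bar\beta_1,\bar\beta_2\}$, and $\{\beta_1,\beta_2\}$ onto $\{\bar\alpha_1,\bar\alpha_2\}$. Its divided differences on these two pairs are $\pm z$ and $\pm1/\bar z$, where $z=(\bar\beta_1-\bar\beta_2)/(\alpha_1-\alpha_2)$. Thus $z^2\to b^2$ and $\bar z^{-2}\to\bar b^2$. This forces $b^4=1$, a contradiction.

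\emph{Case 2: $b_3\ne-b_4$.} The open cone spanned by $b_3$ and $b_4$ contains a real half-line. So it contains a nonreal number $\tau$ together with $\bar\tau$. Choose $u=(0,0,u_3,u_4)^T$ and $v=(0,0,v_3,v_4)^T$ with nonzero $u_j,v_j$ such that $[u,u]=\tau$ and $[v,v]=\bar\tau$. Put $s=[v,u]$. For all but finitely many choices of the argument of $v_4$,
\begin{equation}\label{eq:generic}
s\ne0,\qquad|s|\ne2|\operatorname{Re}\tau|,\qquad\frac{v_3}{b_3u_3}\cdot\frac{b_4u_4}{v_4}\notin\RR .
\end{equation}
Fix such a choice. Let $e=(1,1,0,0)^T$, $E=e\dm e$ and $N=u\dm e+e\dm v$. Then $N^\star=C^{-1}v\dm e+e\dm u$, and
\begin{equation}\label{eq:rel4}
NN^\star=N^\star N=\tau E,\qquad N^2=sE,\qquad(N^\star)^2=\bar sE .
\end{equation}

We check the hypothesis of Lemma~\ref{lem:joint}(b) for $\mathcal M'=\{y\}$. The matrices $I$ and $E$ are block diagonal, whereas $N$, $N^\star$, $N^{\star\star}$ have zero diagonal blocks. So it suffices to show that the last three are independent. If $N^\star$ were a multiple of $N$, then \eqref{eq:rel4} would give $\tau^2=|s|^2$, although $\tau\notin\RR$. If $N^{\star\star}=\lambda N+\lambda'N^\star$, then, with $c_j=b_j^2$,
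\[
(1-\lambda c_j)u_j=\lambda'v_j,\qquad(1-\bar\lambda c_j)v_j=\bar\lambda'c_ju_j\qquad(j=3,4).
\]
Since $c_3\ne c_4$, we have $\lambda'\ne0$. The polynomial $(1-\lambda z)(1-\bar\lambda z)-|\lambda'|^2z$ has the two unimodular roots $c_3,c_4$, so $|\lambda|=1$. Writing $\lambda=\rho^2$ gives $1-\lambda c_j\in i\rho b_j\RR$. This contradicts the last condition in \eqref{eq:generic}.

So $N_\nu$ has a double eigenvalue $\alpha_1$ and simple eigenvalues $\alpha_2,\alpha_3$. By \eqref{eq:rel4} and Lemma~\ref{lem:joint}(a), its joint eigenvalues are zeros of two polynomials
\[
xy-\gamma_\nu x^2+\ell_\nu(x,y),\qquad xy-\gamma'_\nu y^2+\ell'_\nu(x,y),
\]
where $\ell_\nu,\ell'_\nu$ have degree at most one, $\gamma_\nu\to\tau/s$ and $\gamma'_\nu\to\tau/\bar s$. The first polynomial has degree one in $y$ and two zeros on the line $x=\alpha_1$. So it is divisible by $x-\alpha_1$, and the two joint eigenvalues with $x\ne\alpha_1$ lie on a line $y=\gamma_\nu x+\text{const}$. In the same way, the two with $y\ne\bar\alpha_1$ lie on a line $x=\gamma'_\nu y+\text{const}$.

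Abbreviate $(\alpha_j,\bar\alpha_k)$ by $jk$. As $\gamma_\nu\neq0$, the points $21$ and $31$ do not both occur. So $11$ occurs and, after renumbering, so does $21$. The multiplicities leave two possibilities. Put $\delta=\bar\alpha_2-\bar\alpha_3$.
\begin{itemize}
\item The joint eigenvalues are $11,21,12,33$. Then $\bar\gamma_\nu\delta=\alpha_1-\alpha_3=\gamma'_\nu\delta$.
\item They are $11,21,13,32$. Then $\bar\gamma_\nu\delta=\alpha_1-\alpha_2$ and $\gamma'_\nu\delta=\alpha_3-\alpha_1$, so $|\bar\gamma_\nu+\gamma'_\nu|=1$.
\end{itemize}
In the limit, $\tau$ is real or $2|\operatorname{Re}\tau|=|s|$. Both were excluded.
\end{proof}

The pair $(i,-i)$ is a true exception, by Lemma~\ref{lem:four}. The next proposition shows that the family (III) cannot be enlarged.

\begin{proposition}\label{prop:cross}
The matrix $\diag(1,1,-1,-1,i,-i)$ does not have the density property.
\end{proposition}

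\begin{proof}
We use Subsection~\ref{ss:cross} with $H_1=R_4$ and $H_2=R_2$. The matrices
\[
M_1=J\oplus(-4J),\qquad M_2=J,\qquad G=\begin{bmatrix}I_2\\0\end{bmatrix},\qquad F=G\diag(2,-\tfrac12)
\]
satisfy \eqref{eq:cross}. From now on let $(M_1,M_2,F,G)$ be any solution close to this one, and let $N$ be the corresponding matrix. We show that $N$ is not diagonalizable.

The maps $F$ and $G$ are injective. So $FF^\dagger=-GG^\dagger$ gives $F=GT$, where $TT^\dagger=-I$ and $T$ is close to $\diag(2,-\frac12)$. Further,
\[
M_1G=GM_2,\qquad M_1^\dagger G=GL,\qquad\text{where }L:=TM_2^\dagger T^{-1}.
\]
As $M_1$ is $\dagger$-normal, $L$ commutes with the nonscalar $2\times2$ matrix $M_2$. Hence $L=\kappa M_2+\kappa'I$ with $\kappa$ close to $-4$. The eigenvalues of $L$ are the conjugates of those of $M_2$, so $M_2$ must have a double eigenvalue. Subtract it from $N$. Then $M_2\neq0$ is nilpotent, $L=\kappa M_2$, and $M_2^\dagger=\theta M_2$ with $|\theta|=1$.

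Put $S=G^\dagger G$. Then $SM_2=G^\dagger M_1G=L^\dagger S=\bar\kappa\theta M_2S$, and taking adjoints gives $\theta M_2S=\kappa SM_2$. Since $|\kappa|\ne1$, we get $SM_2=M_2S=0$. So $S$ is a multiple of $M_2$. On the other hand, $F^\dagger F=-G^\dagger G$ says that $S$ commutes with $T$, which has distinct eigenvalues. Hence $S=0$. Consequently $\ran G\oplus\{0\}$ is $N$-invariant, and $N$ acts on it as $M_2$, which is not diagonalizable.
\end{proof}

\subsection{Forms without antipodal points}

Let $r$ be odd. We call $(b_1,\dots,b_r)$ \emph{alternating} if $b_j=\eta(-1)^j\ee^{i\phi_j}$ with $\eta=\pm1$ and $0\le\phi_1<\dots<\phi_r<\pi$. The $r$th roots of unity, suitably ordered, are an example. An alternating tuple provides a basis in which many products vanish.

\begin{lemma}\label{lem:alt}
Let $B=\diag(b_1,\dots,b_r)$ with an alternating tuple. There are a vector $u$ and a unimodular $\mu$ such that the vectors $u_k:=C^ku$, $k\in\mathbb Z$, satisfy
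\[
[u_j,u_k]=\begin{cases}0&\text{if }|2(k-j)+1|<r,\\ \mu&\text{if }2(k-j)+1=r,\\ \bar\mu&\text{if }2(k-j)+1=-r.\end{cases}
\]
Any $r$ consecutive $u_k$ form a basis. If $B$ is replaced by $\zeta B$ with $|\zeta|=1$, the same holds with $\zeta^r\mu$ in place of $\mu$.
\end{lemma}

\begin{proof}
Put $c_j=b_j^2$ and $w_j=\prod_{k\ne j}|\sin(\phi_j-\phi_k)|^{-1}$. From $c_j-c_k=2i\ee^{i(\phi_j+\phi_k)}\sin(\phi_j-\phi_k)$ we get $\prod_{k\ne j}(c_j-c_k)=\gamma\,b_j^{r-2}/w_j$, with $\gamma\neq0$ independent of $j$. By Lagrange interpolation, $\sum_jc_j^l/\prod_{k\ne j}(c_j-c_k)$ equals $0$ for $0\le l\le r-2$ and $1$ for $l=r-1$. So $\sum_jw_jb_j^m$ vanishes for odd $m$ with $|m|<r$, but not for $m=r$. Let $u$ be a suitable positive multiple of $(\sqrt{w_j})_j$, and note that $[u_j,u_k]=u^HB^{2(k-j)+1}u$. The basis property follows from the Vandermonde determinant, since the $c_j$ are distinct.
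\end{proof}

The next lemma turns a quadratic relation into information on distances between eigenvalues.

\begin{lemma}\label{lem:sides}
Let $N$ be nilpotent and satisfy the hypothesis of Lemma~\ref{lem:joint}(b), either with $n=5$ and $\mathcal M'=\{y,y^2\}$, or with $n=6$ and $\mathcal M'=\{y,y^2,x^2y\}$. Suppose that $NN^\star=\gamma N^2+\gamma'(N^\star)^2$ with $\gamma\gamma'\ne0$, and that diagonalizable $N_\nu\in\NN(B)$ tend to $N$. For large $\nu$, the three eigenvalues of $N_\nu$ have multiplicity at most two. If two double eigenvalues have distance $d$, then some two eigenvalues have distance $(|\gamma'|^{-1}+o(1))\,d$. For $n=5$ the same holds with $\gamma$ in place of $\gamma'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:joint}(a), the joint eigenvalues satisfy
\[
xy=\gamma_\nu x^2+\gamma'_\nu y^2+\ve_\nu x^2y+\ell_\nu(x,y),
\]
where $\gamma_\nu\to\gamma$, $\gamma'_\nu\to\gamma'$, $\ve_\nu\to0$, and $\ell_\nu$ has degree at most one. For fixed $x$ this is a quadratic equation in $y$, so no multiplicity exceeds two. For a double eigenvalue $x=\alpha$, its roots are the conjugates of two of the three eigenvalues. Let $\beta$ be the omitted eigenvalue. Define $\beta'$ in the same way for a second double eigenvalue $\alpha'$. Comparing the sums of the roots gives
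\[
(\alpha-\alpha')\big(1-\ve_\nu(\alpha+\alpha')\big)=-\gamma'_\nu(\bar\beta-\bar\beta').
\]
This proves the claim for $\gamma'$. If $n=5$, then $\ve_\nu=0$, and $x$ and $y$ may be interchanged.
\end{proof}

\begin{proposition}\label{prop:alt}
Let $B$ be diagonal, with entries that form
\begin{inparaenum}[(a)]\item an alternating $5$-tuple, or \item two alternating triples.\end{inparaenum}
Then $B$ does not have the density property.
\end{proposition}

\begin{proof}
(a) Multiply $B$ by a scalar so that $\mu=1$ in Lemma~\ref{lem:alt}. The matrices $X_{j,k}=u_j\dm u_k$ with $-1\le j,k\le2$ are independent, and $X_{j,k}^\star=X_{k-1,j}$. The only nonzero products in this range are $[u_{-1},u_1]=[u_0,u_2]=[u_2,u_{-1}]=1$ and possibly $[u_{-1},u_2]$, which is not needed. Put
\[
N=4X_{2,1}+2X_{1,0}+X_{0,2}+\tfrac12X_{0,1}+2X_{1,2}.
\]
Then
\begin{align*}
N^\star&=4X_{0,2}+2X_{-1,1}+X_{1,0}+\tfrac12X_{0,0}+2X_{1,1},\\
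N^{\star\star}&=4X_{1,0}+2X_{0,-1}+X_{-1,1}+\tfrac12X_{-1,0}+2X_{0,1},
\end{align*}
and \eqref{eq:rules} gives
\[
N^2=8X_{1,1},\qquad(N^\star)^2=8X_{0,1},\qquad NN^\star=N^\star N=\tfrac12N^2+\tfrac14(N^\star)^2,\qquad N^3=0 .
\]
The six matrices $N$, $N^{\star\star}$, $N^\star$, $N^2$, $(N^\star)^2$ and $(N^{\star\star})^2=8X_{0,0}$ are independent, as one sees from the coefficients of $X_{2,1}$, $X_{0,-1}$ and $X_{0,2}$ in this order. They have trace zero, so $I$ may be added. If $N$ were approximable, Lemma~\ref{lem:sides} would give three points in $\CC$ whose mutual distances have ratios tending to $1:2:4$. This contradicts the triangle inequality.

(b) Let $u_k$ and $v_k$ be the vectors of Lemma~\ref{lem:alt} for the two triples. Multiply $B$ by a scalar so that the two constants are $\mu$ and $\bar\mu$. The nonzero products needed below are
\[
[u_0,u_1]=[v_1,v_{-1}]=\mu,\qquad[u_2,u_0]=[v_0,v_1]=\bar\mu .
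\]
Put
\[
N=v_0\dm u_2+v_1\dm u_1+4\bar\mu^2\,v_0\dm u_1+2\,u_1\dm v_0+2\,u_0\dm v_1+\tfrac12\bar\mu^2\,u_1\dm v_1 .
\]
Then
\[
N^\star=u_1\dm v_0+u_0\dm v_1+4\mu^2\,u_0\dm v_0+2\,v_{-1}\dm u_1+2\,v_0\dm u_0+\tfrac12\mu^2\,v_0\dm u_1 ,
\]
and $N^{\star\star}$ arises from $N$ by lowering all indices by one. From \eqref{eq:rules} we obtain
\begin{gather*}
N^2=2\bar\mu\,(u_1\dm u_1+v_0\dm v_1),\qquad(N^\star)^2=2\mu\,(u_0\dm u_1+v_0\dm v_0),\qquad N^3=0,\\
NN^\star=N^\star N=\tfrac12N^2+2(N^\star)^2,\qquad N^2N^\star=4\,v_0\dm u_1,\\
(N^{\star\star})^2=2\bar\mu\,(u_0\dm u_0+v_{-1}\dm v_0),\qquad(N^2N^\star)^\star=4\,u_0\dm v_0 .
\end{gather*}
All left factors belong to the basis $u_{-1},u_0,u_1,v_{-1},v_0,v_1$, and all right factors to the basis $u_0,u_1,u_2,v_{-1},v_0,v_1$. Consider a linear relation among the nine matrices of Lemma~\ref{lem:joint}(b). The trace removes $I$. The coefficients of $v_0\dm u_2$, $u_{-1}\dm v_0$ and $u_1\dm v_0$ then remove $N$, $N^{\star\star}$ and $N^\star$. No two of the other five matrices have a term in common. So Lemma~\ref{lem:sides} applies.

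If $N$ were approximable, the approximating matrices would have three double eigenvalues. Let $d>0$ be the smallest distance between two of them. Lemma~\ref{lem:sides} gives two eigenvalues at distance $(\frac12+o(1))d$, a contradiction.
\end{proof}

\subsection{The classification}

It remains to show that these counterexamples cover every configuration outside (I), (II) and (III).

\begin{theorem}\label{thm:main}
A matrix $B\in\Gl_n(\CC)$ has the density property if and only if it is congruent to a diagonal unitary matrix satisfying {\rm(I)}, {\rm(II)} or {\rm(III)}.
\end{theorem}

\begin{proof}
Sufficiency is Theorems~\ref{thm:I}, \ref{thm:II} and~\ref{thm:III}. Conversely, let $B$ have the density property. By Proposition~\ref{prop:unitoid} we may assume $B=\diag(b_1,\dots,b_n)$ with $|b_j|=1$. By Lemma~\ref{lem:summand}, every principal submatrix has the density property. Assume that (I) fails.

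First suppose that two of the $b_j$ are antipodal. After a rotation they are $1$ and $-1$. As (I) fails, there are points both above and below the real axis. By Proposition~\ref{prop:anti}, all those above equal $i$, and all those below equal $-i$. By Proposition~\ref{prop:cross}, applied also after a rotation by $i$, each of the pairs $\{1,-1\}$ and $\{i,-i\}$ contains a point that occurs only once. A rotation takes these two points to $-1$ and $-i$. So (III) holds.

Now suppose that no two $b_j$ are antipodal. Write $b_j=\eta_j\ee^{i\phi_j}$ with $\eta_j=\pm1$ and $0\le\phi_1\le\dots\le\phi_n<\pi$. Equal angles carry equal signs. Call a maximal block of consecutive equal signs a \emph{run}. If the number of runs is even, rotate so that the second run starts at angle $0$. The first run then moves to the end, changes its sign and merges with the last run. So a configuration with at most two runs lies in a semicircle, and we may assume that the number of runs is odd.

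Five or more runs would give an alternating $5$-tuple, contrary to Proposition~\ref{prop:alt}(a). Hence there are three runs. If each had at least two members, we would find two disjoint alternating triples, contrary to Proposition~\ref{prop:alt}(b). So some run has a single member. Deleting it leaves at most two runs, and (II) holds.
\end{proof}

The other three classes impose no further condition. The reduction used here is the one underlying \cite{CFST}.

\begin{corollary}\label{cor:all}
Let $B\in\Gl_n(\CC)$. The diagonalizable matrices are dense in all four sets $\mathbb J(B)$, $\mathbb L(B)$, $\mathbb G(B)$ and $\NN(B)$ if and only if $B$ satisfies the condition of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to treat the first three sets for a diagonal unitary $B$. A matrix $A$ in one of them satisfies $A^{\star\star}=A$, so it commutes with $C$. Now apply Theorem~\ref{thm:CS} on each eigenspace of $C$.
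\end{proof}

\begin{example}
Consider the form $[x,y]=\bar x_1y_2+\bar x_2y_3+\dots+\bar x_ny_1$. Its matrix is unitary, and the $b_j$ are the $n$th roots of unity. The density property holds for $n=2$ by (I), for $n=3$ by (II), and for $n=4$ by (III). It fails for every $n\ge5$.
\end{example}

\section{Conclusions}\label{s:concl}

We have determined all nonsingular complex $B$ for which every $B$-normal matrix is a limit of diagonalizable $B$-normal matrices. The form $x^HBy$ must have a diagonal unitary matrix in some basis, and the answer then depends only on the position of the diagonal entries on the unit circle. In case (I) the problem reduces to Hermitian forms, whereas cases (II) and (III) need new approximations. For every other nonsingular $B$, the set $\NN(B)$ has a nonempty relatively open subset without any diagonalizable matrix. By Corollary~\ref{cor:all}, this is also the exact range of validity of the main result of \cite{CS}.

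\end{document}
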